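# Counterfactual Metrics with Provider-Selected Controls: Equilibrium Regret and Cumulative Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

A counterfactual quality metric compares a hospital's treated patients with a baseline for their outcomes without treatment. Wang et al. (2023) showed that an unbiased baseline keeps welfare regret at most $2\gamma$, where $\gamma$ is the mean absolute heterogeneity in prognosis that only the hospital sees. We determine how much of this guarantee survives when the only controls are patients whom other hospitals, facing the same metric, chose not to treat.

We take outcomes in $[0,1]$ and allow any metric computed from a hospital's treatment records and the current registry of its peers. A metric is *sound* if, absent hidden heterogeneity, its equilibria that leave some controls in each stratum have zero regret. For every distribution $F$ of hidden prognosis, we construct an instance on which every equilibrium of every sound metric has regret at least the cumulative entropy $-\int F\ln F$, up to an arbitrarily small error. The plug-in total treatment effect always has an equilibrium within this bound. The optimal best-equilibrium guarantee is therefore asymptotic to $\frac\gamma2\ln\frac1\gamma$. Given a known bound $\gamma$ in each stratum, the logarithm can be removed by accepting regret $\gamma/2$ in the absence of heterogeneity, and no smaller multiple of $\gamma$ suffices. For correctly specified least-squares baselines, the best-equilibrium guarantee worsens to $\Theta(\sqrt\gamma)$.

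## 1 Introduction

Hospitals that are scored on surgical survival have a reason to turn away the sickest patients, and Dranove et al. (2003) documented the resulting harm. Wang et al. (2023) proposed a remedy: subtract from each treated outcome an estimate of the untreated outcome, and reward the sum. This *total treatment effect* has zero regret when the regulator sees all that the hospital sees. When the hospital knows more, its regret is at most $2\gamma_{\mathrm{marg}}$, twice the average hidden heterogeneity.

Both guarantees need an unbiased baseline. Once a treatment is in routine use, however, the available controls are often the patients whom providers declined. The baseline then determines who is declined, and those patients determine the baseline. For an agent whose own untreated patients supply the baseline, Wang et al. (2023, Theorem 5) prove the bound $2\gamma_{\max}$, which depends on the range of hidden heterogeneity. They remark that $\gamma_{\mathrm{marg}}$ is insufficient there, and they suggest designing more robust reward functions.

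A range bound is fragile, since one rare hidden condition that is fatal without treatment can make it vacuous. We ask how far any reward function can improve on it when the controls come from a registry that each hospital takes as given.

**Contributions.** Our main result is a lower bound for all sound metrics, with a matching upper bound for each distribution of hidden prognosis (Theorems 1 and 2). The best equilibrium is governed by cumulative entropy. For the worst equilibrium, we show that a range bound is unavoidable (Theorem 3). We then find the sharp amount of soundness that must be given up to recover linear regret (Theorem 4). Finally, we show that sharing information across strata by regression can make regret polynomially larger (Theorem 5).

The table gives worst cases over instances with outcomes in $[0,1]$ and $\gamma_{\mathrm{marg}}\le\gamma$. The registry is observational, so the principal has no randomized holdout and no data from earlier regimes.

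| Baseline | Equilibrium | Worst-case regret |
|---|---|---|
| Unbiased and external (Wang et al., 2023) | any | at most $2\gamma$ |
| Registry, optimal sound metric | best | $\frac\gamma2\left(\ln\frac{2e}\gamma-O(\sqrt\gamma)\right)$ |
| Registry, any sound metric meeting the existence condition of Theorem 3 | worst | $1$ |
| Registry, padded using a known bound $\gamma$ in each stratum | any | at most $\gamma$ |
| Registry, correctly specified least squares | best | $\Theta(\sqrt\gamma)$ |

### 1.1 Related work

Our analysis draws on work about feedback in prediction, markets with adverse selection, and missing data.

**Refitting under selection.** Our equilibria are performatively stable points in the sense of Perdomo et al. (2020). Liley et al. (2021) and Valdrighi et al. (2026) show how retraining can fail after interventions or under selective labels. The closest model is that of Kaur et al. (2026), who refit least-squares payments on the units that a provider declines. In their perfect-proxy case, the fitted line ends on the envelope of the data. Theorem 3 reflects the same phenomenon. Our focus is on lower bounds that hold for all sound metrics and all their equilibria.

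**Adverse selection.** Within one stratum, the plug-in metric is the market of Akerlof (1970), with declined patients as the goods sold and the baseline as the price. Selecting the highest-price equilibrium follows Wilson (1980). Our hard instance lies just inside the region where such a market unravels, which Hendren (2013) characterizes for insurance. Durvasula and Roughgarden (2026) bound equilibrium gains from trade multiplicatively under regularity conditions. Our bound is additive and needs no regularity. To our knowledge, its identification with cumulative entropy is new for the lemons market as well.

**Confounding in equilibrium.** Esponda (2008) and Spiegler (2023) study decision makers who misread data generated by equilibrium behavior, and Spiegler bounds their welfare loss. There the inference procedure is given, whereas our principal may choose any. Our reduction uses the fact that informative missingness always has an observationally equivalent ignorable counterpart (Molenberghs et al., 2008).

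**Cumulative entropy.** This functional was studied by Di Crescenzo and Longobardi (2009). It is a centered mean of the maximal function of Hardy and Littlewood (1930), which explains the logarithm in our rates. Its bound by the standard deviation is known (cf. Dubins and Schwarz, 1988).

## 2 Principal-Agent Model with a Registry

We use the patients, agents and welfare criterion of Wang et al. (2023), and replace their external estimator with a registry.

**Formal model.** An *instance* is a joint law of $(X,U,Y(0),Y(1))$ with potential outcomes in $[0,1]$. The public covariate $X$ takes finitely many values, called *strata*. Only the agent sees $U$. Write
$$M_t=E[Y(t)\mid X,U],\qquad \tau=M_1-M_0,\qquad \mu_0(X)=E[M_0\mid X].$$
We call $M_0$ the *prognosis*. The agent knows the instance and may choose any treatment rule $\pi(X,U)\in[0,1]$. Given $(X,U)$, treatment $T$ is an independent Bernoulli$(\pi)$ draw, and $Y=Y(T)$. Regret is
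$$R(\pi)=E[\tau_+]-E[\pi\tau].$$
A rule has *positivity* if $P(T=0\mid X=x)>0$ in every stratum.

**Metrics and equilibria.** When hospitals use $\pi$, the *registry* $D(\pi)$ is the law of $(X,T,Y)$. A hospital's own *records* are $(X_i,T_i,T_iY_i)_{i=1}^n$ for $n$ independent patients. As in the main model of Wang et al., these omit its untreated outcomes.

A *metric* is a function $w(\text{records};D)$ that is bounded and measurable in the records for each $D$. It may be nonlinear and may depend on $D$ in any way.

**Definition 1 (Equilibrium).** A rule $\pi$ is an *equilibrium* of $w$ if it maximizes $E[w(\text{records under }\pi';D(\pi))]$ over all rules $\pi'$.

This describes hospitals that are small relative to the registry. It also describes symmetric play among identical hospitals that are each scored against the others.

Some requirement on metrics is needed, because a constant reward makes every rule an equilibrium. We ask that the zero-regret property of the total treatment effect be retained when no prognostic information is hidden. Call an instance *homogeneous* if $M_0=\mu_0(X)$ almost surely.

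**Definition 2 (Soundness).** A metric is *$\delta$-sound* if, in every homogeneous instance, every equilibrium with positivity has regret at most $\delta$. It is *sound* if it is $0$-sound.

**Measures of heterogeneity.** The two measures of Wang et al., and the standard deviation, are
$$\gamma_{\mathrm{marg}}=E|M_0-\mu_0(X)|,\qquad \gamma_{\max}=E\sup_u\big|M_0-E[Y(0)\mid X,U=u]\big|,\qquad \sigma=\sqrt{E(M_0-\mu_0(X))^2}.$$
For a distribution function $F$ on $[0,1]$, let $b(F)$ be its mean and $\ell(F)$ the lowest point of its support. Its *cumulative entropy* is
$$H(F)=-\int_0^1F(t)\ln F(t)\,dt .$$
With $F_x$ the distribution of $M_0$ given $X=x$, define
$$\gamma_{\mathrm{ent}}=E[H(F_X)],\qquad \gamma_{\mathrm{low}}=E[b(F_X)-\ell(F_X)]\le\gamma_{\max}.$$

## 3 Limits of Sound Metrics

We begin with the lower bound, in which one instance defeats all sound metrics at once. Proofs are in the Appendix.

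**Theorem 1 (Entropy Lower Bound).** *For every distribution $F$ on $[0,1]$ and every $\epsilon>0$, there is an instance with one stratum, binary outcomes and $M_0\sim F$ on which every equilibrium of every sound metric has regret at least $H(F)-\epsilon$.*

Any registry is consistent with a world in which the controls are representative. A sound metric must therefore induce treatment exactly when $M_1$ exceeds the mean outcome of the controls, apart from ties.

Our instance sets each patient's $M_1$ slightly above the average prognosis of all sicker patients. The healthiest remaining control then always appears to benefit from treatment, and the control group unravels down to a small core. The harm done along the way adds up to $H(F)$.

**A matching metric.** The simplest use of the registry attains this bound. Let $\theta_D(x)=E_D[Y\mid T=0,X=x]$, with $\theta_D(x)=0$ if the stratum has no controls.

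**Reward Function 1 (Registry TT):**
$$w_{\mathrm{RTT}}=\sum_{i=1}^nT_i\big(Y_i-\theta_D(X_i)\big).$$

**Theorem 2 (Entropy Upper Bound).** *The metric $w_{\mathrm{RTT}}$ is sound, and in every instance it has an equilibrium with regret at most $\gamma_{\mathrm{ent}}$.*

No monotone relation between $M_0$ and $M_1$ is assumed, and the equilibrium baseline may be badly biased. The two theorems translate into the more familiar measures as follows.

**Corollary 1 (Sharp Rates).** *Let $0<\gamma\le1/2$. If $\gamma_{\mathrm{marg}}\le\gamma$, then $w_{\mathrm{RTT}}$ has an equilibrium with regret at most*
$$\min\left\{\sigma,\ \frac\gamma2\ln\frac{2e}\gamma\right\}.$$
*There is an instance with $\gamma_{\mathrm{marg}}=\gamma$ on which every equilibrium of every sound metric has regret at least $\frac\gamma2\big(\ln\frac{2e}\gamma-O(\sqrt\gamma)\big)$. For each $c<1$, there is also an instance on which every such equilibrium has regret above $c\sigma$.*

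In particular, no sound metric achieves $C\gamma_{\mathrm{marg}}$ for any constant $C$, even in its best equilibrium.

For example, suppose the probability of untreated survival is $0$ for one patient in ninety, $1$ for one in ten, and $0.9$ for the rest. Then $\gamma_{\mathrm{marg}}=0.02$, so an unbiased baseline guarantees regret at most $0.04$. The optimal sound guarantee with a registry is $H(F)\approx0.054$, while $2\gamma_{\max}$ exceeds $1$.

**The worst equilibrium.** If the principal cannot influence which equilibrium is played, dependence on the range cannot be removed.

**Theorem 3 (Worst Equilibrium).**

*(a) Every equilibrium of $w_{\mathrm{RTT}}$ with positivity has regret at most $\gamma_{\mathrm{low}}$.*

*(b) Let $w$ be sound. Suppose it has an equilibrium with positivity in every homogeneous one-stratum instance with $P(\tau<0)>0$. Then for every nondegenerate $F$ and $\epsilon>0$, some one-stratum instance with $M_0\sim F$ has an equilibrium of $w$ with positivity and regret at least $b(F)-\ell(F)-\epsilon$.*

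The metric $w_{\mathrm{RTT}}$ meets the existence condition in (b). Taking $F$ with mass $p$ at $0$ and $1-p$ at $1$, and letting $p\to0$, gives regret tending to $1$ while $\gamma_{\mathrm{marg}}$, $\sigma$ and $\gamma_{\mathrm{ent}}$ all tend to $0$.

## 4 Trading Soundness for Robustness

A principal might accept a little regret in homogeneous instances in order to stop the unraveling. One way is to raise the baseline when controls are scarce. Let $q_D(x)=P_D(T=0\mid X=x)$ and fix $\delta>0$.

**Reward Function 2 (Padded TT):**
$$w_\delta=\sum_{i=1}^nT_i\left(Y_i-\theta_D(X_i)-\frac{\delta}{q_D(X_i)}\right).$$
In a stratum without controls, the whole subtracted baseline is set to $2$.

**Theorem 4 (Sharp Threshold).**

*(a) The metric $w_\delta$ is $\delta$-sound and has an equilibrium in every instance. If $E[\,|M_0-\mu_0(X)|\mid X=x]\le2\delta$ in every stratum, then all its equilibria have regret at most $\delta+\gamma_{\mathrm{marg}}/2$.*

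*(b) Fix $\kappa\in[0,1)$ and $\rho\in(0,1)$ such that $t_0=\frac12(1-\rho+\rho\ln\rho-\kappa)$ is positive. For every $0<\gamma\le\min\{1/4,t_0\}$, there is an instance with one stratum, binary outcomes and $\gamma_{\mathrm{marg}}=\gamma$ on which every equilibrium of every $(\kappa\gamma/2)$-sound metric has regret at least*
$$\frac\gamma2\left(\rho\ln\frac{t_0}\gamma-1\right).$$

For each $\kappa<1$, every sufficiently small $\rho$ qualifies. With slack $\delta=\gamma/2$, a principal who knows the bound $\gamma$ in each stratum obtains regret at most $\gamma$ in every equilibrium, despite confounding. With any fixed fraction of that slack, regret of order $\gamma\ln(1/\gamma)$ is unavoidable. The logarithm is thus a cost of having to perform well at heterogeneity levels $0$ and $\gamma$ simultaneously.

## 5 Regression Baselines

Risk adjustment commonly uses regression in place of stratum means. Let $\mathcal F$ be a linear space of functions of $X$ that contains the constants. A *least-squares equilibrium* is a pair $(f,\pi)$ satisfying two conditions:

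- $\pi$ is a best response to the reward $\sum_iT_i(Y_i-f(X_i))$.
- $f$ is a minimizer of $E[(1-\pi)(Y(0)-f(X))^2]$ over $\mathcal F$.

The model is *correctly specified* if $\mu_0\in\mathcal F$.

**Theorem 5 (Regression Regret).**

*(a) Every instance has a least-squares equilibrium with regret at most $\min_{f\in\mathcal F}\sqrt{E(M_0-f(X))^2}$. Under correct specification, this bound equals $\sigma$, and $\sigma\le\sqrt{\gamma_{\mathrm{marg}}/2}$.*

*(b) For every $0<\gamma\le1/4$, there is a binary-outcome instance with $\gamma_{\mathrm{marg}}=\gamma$ and one real covariate such that the affine model is correctly specified and every least-squares equilibrium has regret at least $\sqrt\gamma/48$.*

The guarantee in terms of $\sigma$ survives in any dimension, but the entropy guarantee fails with a single covariate. In the example, selection in a small, high-leverage stratum tilts the baseline for patients whose prognosis is fully known to the principal.

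## 6 Conclusions

When providers select the controls in the registry, the best equilibrium of a sound metric can be held to the cumulative entropy of hidden prognosis, and no lower in the worst case. The plug-in total treatment effect already attains this limit, so a more elaborate sound reward function cannot improve on it. Improvement requires something more, such as unconfounded data, attributable outcomes for declined patients, or a known heterogeneity bound together with some regret when that bound is loose.

## A Proofs from Section 3 on Sound Metrics

### A.1 Notation

Our constructions specify $M_0$ and $M_1$, and take $Y(t)$ to be Bernoulli$(M_t)$ given $(X,U)$. Statements about rules hold almost surely.

The reward $\sum_iT_i(Y_i-f(X_i))$ has expectation $nE[\pi(M_1-f)]$. Hence $\pi$ is a *best response to the baseline $f$* exactly when $\pi=1$ on $\{M_1>f\}$ and $\pi=0$ on $\{M_1<f\}$. For Reward Functions 1 and 2 the equilibrium conditions separate across strata, so we treat one stratum and then average.

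Let $Q$ be the left-continuous quantile function of $F$, and let $m(v)=\frac1v\int_0^vQ$. The function $m$ is continuous and nondecreasing on $(0,1]$, with $m(0+)=\ell$ and $m(1)=b$. Since $Q(v)=\int_0^1\mathbf 1\{v>F(t)\}\,dt$, we have
$$Q(v)-m(v)=\int_0^1\frac{F(t)}v\,\mathbf 1\{v>F(t)\}\,dt .$$
Integrating over $v$ gives
$$H(F)=\int_0^1(Q-m)\,dv=\int_0^1(b-m)\,dv.\tag{1}$$

### A.2 Three lemmas

**Lemma 1 (Homogeneous Twin).** *Consider one stratum and a rule $\pi$ with $q=E[1-\pi]>0$. Put $\theta=E[(1-\pi)M_0]/q$. Form a twin instance by keeping $(U,Y(1))$ and drawing $Y(0)$ independently from the original law of $Y$ given $T=0$. For every metric, $\pi$ is an equilibrium of the original instance if and only if it is one of the twin. Its regret in the twin is*
$$L(\pi)=E\big[(1-\pi)(M_1-\theta)_++\pi(\theta-M_1)_+\big].$$
*In particular, $L(\pi)\le\delta$ if $\pi$ is an equilibrium of a $\delta$-sound metric.*

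*Proof.* The rule $\pi$ generates the same registry in both instances. Under any deviation $\pi'$, the law of the records depends only on $\pi'$ and the law of $(U,Y(1))$. The agent therefore faces the same optimization problem in both. The twin has constant prognosis $\theta$, so it is homogeneous and its regret is $L(\pi)$. ∎

**Lemma 2 (One-Sided Regret).** *If $\pi$ is a best response to the baseline $f$, then*
$$R(\pi)\le E\big(M_0-\max\{M_1,f\}\big)_++E[(1-\pi)(f-M_0)].$$

*Proof.* We have $R(\pi)=E[\pi(M_0-M_1)_++(1-\pi)(M_1-M_0)_+]$. Where $\pi>0$, the maximum equals $M_1$. Where $\pi<1$, it equals $f$, and
$$(M_1-M_0)_+\le(f-M_0)_+=(M_0-f)_++(f-M_0).$$
Substituting proves the claim. ∎

For the next lemma, fix one stratum and let $G$ be the left-continuous quantile function of $M_1$. Let $W$ be the rank of $M_1$, with ties broken by independent randomization. Then $W$ is uniform and $M_1=G(W)$. Define
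$$a(v)=E[M_0\mid W\le v],\qquad \pi_q=P(W>q\mid U).$$
The function $a$ is continuous on $(0,1]$. For $q>0$, the rule $\pi_q$ leaves mass $q$ untreated, with mean outcome $a(q)$.

**Lemma 3 (Highest Crossing).** *For $\delta\ge0$, let $q=\sup\{v\in(0,1]:G(v)\le a(v)+\delta/v\}$, with $q=0$ if the set is empty. If $q>0$, then $\pi_q$ is a best response to the baseline $a(q)+\delta/q$.*

*Proof.* Left-continuity gives $G(q)\le a(q)+\delta/q$, so $M_1$ is at most the baseline on $\{W\le q\}$. For $q<v'\le v$, we have $G(v)\ge G(v')>a(v')+\delta/v'$. Letting $v'\downarrow q$ shows that $M_1$ is at least the baseline on $\{W>q\}$. ∎

### A.3 Regret proofs

**Proof of Theorem 1.** We may assume $H(F)>0$, so that $0<b<1$. Let $\eta=\min\{\epsilon/2,1-b\}$, take $U$ uniform on $(0,1)$, and set
$$M_0=Q(U),\qquad M_1=\begin{cases}0,&U\le\eta,\\ m(U)+\eta U,&U>\eta.\end{cases}$$
Both lie in $[0,1]$. Let $\pi$ be an equilibrium of a sound metric. We claim that $\pi=1$ on $\{U>\eta\}$.

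Suppose not. Then Lemma 1 applies and gives $L(\pi)=0$, so $\pi=0$ on $\{M_1<\theta\}$ and $\pi=1$ on $\{M_1>\theta\}$. A positive mass of patients with $U>\eta$ must have $M_1\le\theta$, so $\theta>0$.

Now $M_1$ vanishes on $(0,\eta]$ and is strictly increasing on $(\eta,1)$. It follows that $\pi=\mathbf 1\{U>q\}$ for some $q\in(\eta,1]$, and hence $\theta=m(q)$. For $u\in(\eta,q)$ we then have $m(u)+\eta u\le m(q)$. Letting $u\uparrow q$ gives $\eta q\le0$, a contradiction.

The claim, identity (1) and the bound $Q-m\le1$ give
$$R(\pi)\ge\int_\eta^1\big(Q(u)-m(u)-\eta u\big)\,du\ge H(F)-2\eta\ge H(F)-\epsilon.\qquad∎$$

In this instance $\mathbf 1\{U>\eta\}$ is an equilibrium of $w_{\mathrm{RTT}}$ with positivity. The loss is therefore not caused by the convention for strata without controls.

**Proof of Theorem 2.** In a homogeneous instance, positivity gives $\theta_D(X)=M_0$. Best responses then have zero regret, which proves soundness.

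Fix a stratum of an arbitrary instance, let $F$ be its distribution of $M_0$, and take $q$ from Lemma 3 with $\delta=0$. If $q>0$, then $\pi_q$ is an equilibrium with baseline $\theta=a(q)$. If $q=0$, then treating everyone is an equilibrium with $\theta=0$. In both cases the last term of Lemma 2 vanishes.

Put $W'=\max\{W,q\}$. On $\{W\le q\}$ we have $\theta=a(W')$, and on $\{W>q\}$ we have $M_1>a(W')$. Lemma 2 gives
$$R(\pi_q)\le E\big(M_0-a(W')\big)_+ .$$

For $t\in[0,1]$, define
$$c_t(v)=P(M_0\le t\mid W\le v),\qquad y_t(v)=P(M_0>t,\ W\le v).$$
Since $a(v)=\int_0^1(1-c_t(v))\,dt$,
$$M_0-a(W')=\int_0^1\big(c_t(W')-\mathbf 1\{M_0\le t\}\big)\,dt\le\int_0^1\mathbf 1\{M_0>t\}\,c_t(W')\,dt.\tag{2}$$
The right side is nonnegative, so it also bounds the positive part.

If $F(t)=0$, then $c_t=0$. Otherwise $c_t(v)=z/(z+y_t(v))$, where $z=P(M_0\le t,W\le v)\le F(t)$. Because $y_t$ is nondecreasing and $W'\ge W$,
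$$c_t(W')\le\frac{F(t)}{F(t)+y_t(W)}.$$
The function $y_t$ is the continuous distribution function of the measure $P(M_0>t,\,W\in\cdot\,)$, whose total mass is $1-F(t)$. A change of variables gives
$$E\big[\mathbf 1\{M_0>t\}\,c_t(W')\big]\le\int_0^{1-F(t)}\frac{F(t)}{F(t)+y}\,dy=-F(t)\ln F(t).$$
Integrating over $t$ in (2) yields $R(\pi_q)\le H(F)$. Averaging over strata completes the proof. ∎

**Proof of Corollary 1.** In one stratum, let $g=E(b-M_0)_+$, which is half the mean absolute deviation. Then $b-m(v)\le\min\{1,g/v\}$, so (1) gives $H(F)\le g\ln(e/g)$. This function is concave and increasing on $[0,1]$, so the bound extends to several strata by Jensen's inequality.

Fubini's theorem turns (1) into $H(F)=\int_0^1Q(v)(1+\ln v)\,dv$. The function $1+\ln v$ has mean $0$ and variance $1$ on $(0,1)$. By Cauchy–Schwarz, $H(F)$ is at most the standard deviation of $F$, and Jensen's inequality gives $\gamma_{\mathrm{ent}}\le\sigma$. Theorem 2 now yields the upper bounds.

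For the first lower bound, put $g=\gamma/2$ and $b=1-\sqrt g$. Give $F$ mass $g/b$ at $0$, mass $\sqrt g$ at $1$, and the remaining mass at $b$. This is possible because $g\le1/4$. The mean is $b$ and the mean absolute deviation is $\gamma$. Using $\ln(1/b)\ge\sqrt g$,
$$H(F)=g\ln\frac bg+\sqrt g\,b\ln\frac1b\ \ge\ g\Big(\ln\frac eg+\ln b-\sqrt g\Big).$$

For the second, take $Q(v)=1+\max\{\ln v,-k\}/k$. The ratio $H(F)/\sigma$ is the correlation of $Q(U)$ with $\ln U$, which tends to $1$ as $k\to\infty$. In both cases, apply Theorem 1 with $\epsilon$ small enough. ∎

**Proof of Theorem 3.** (a) Under positivity, the baseline in each stratum satisfies $\theta\ge\ell$. Lemma 2 gives $R\le E(M_0-\theta)_+\le b-\ell$.

(b) Choose $0<\zeta<\min\{\epsilon,b-\ell\}/2$, and put $\theta=\ell+\zeta$. By continuity, there is $\eta\in(0,1)$ with $m(\eta)=\theta$. With $U$ uniform, set
$$M_0=Q(U),\qquad M_1=(\theta+\zeta)\mathbf 1\{U>\eta\},\qquad \pi=\mathbf 1\{U>\eta\}.$$
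The twin for $\pi$ has prognosis $\theta>0$. In it, treatment strictly harms patients with $U\le\eta$ and strictly helps the others, so $\pi$ is its only rule with zero regret.

By hypothesis, the twin has an equilibrium with positivity, and soundness forces it to be $\pi$. By Lemma 1, $\pi$ is also an equilibrium of the original instance. Since $\int_0^\eta(Q-\theta)=0$,
$$R(\pi)\ge\int_\eta^1(Q-\theta-\zeta)\,du\ge b-\theta-\zeta\ge b-\ell-\epsilon.\qquad∎$$

## B Proofs from Section 4 on Approximate Soundness

**Proof of Theorem 4(a).** Fix a stratum. Since $\delta>0$, the crossing $q$ in Lemma 3 is positive, so an equilibrium exists. Treating everyone is not an equilibrium, because the baseline would then be $2$.

In any equilibrium, let $q>0$ and $\theta$ be the mass and mean outcome of the controls. Let $g=E(b-M_0)_+=E(M_0-b)_+$, which is at most $\delta$ by assumption. Then
$$q(b-\theta)=E[(1-\pi)(b-M_0)]\le g\le\delta,$$
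so the baseline $f=\theta+\delta/q$ is at least $b$. Also $E[(1-\pi)(f-M_0)]=\delta$. Lemma 2 gives $R\le g+\delta$. Averaging over strata proves the bound, and the case $g=0$ proves $\delta$-soundness. ∎

**Proof of Theorem 4(b).** Put $g=\gamma/2$. There are three groups of patients.

| Group | Mass | $M_0$ | $M_1$ |
|---|---|---|---|
| low | $\gamma$ | $0$ | $0$ |
| middle | $1-2\gamma$ | $1/2$ | $1/2-S$ |
| high | $\gamma$ | $1$ | $1$ |

The agent observes the group and $S\in[0,1/2]$, whose law is given by
$$N(y):=P(\text{middle},\,S>y)=\min\{1-2\gamma,\ \rho g/y\},\qquad 0<y<1/2.$$
Then $\gamma_{\mathrm{marg}}=\gamma$, and $N(y)=\rho g/y$ for $\gamma\le y<1/2$. Since $\int_\gamma^{t_0}N=\rho g\ln(t_0/\gamma)$, it suffices to prove
$$R(\pi)\ge\int_0^{t_0}N(y)\,dy-g\tag{3}$$
for every equilibrium $\pi$. If everyone is treated, then $R(\pi)=\int_0^{1/2}N$ and (3) holds.

Otherwise, let $\theta$ be the control mean, so that $L(\pi)\le\kappa g$ by Lemma 1. For a random variable $A$, write $\Psi(A)=E(A-M_1)_+$. Expanding the positive parts gives
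$$L(\pi)=\Psi(\theta)-E[(1-\pi)(\theta-M_1)],\qquad R(\pi)=\Psi(M_0)-E[(1-\pi)(M_0-M_1)].$$
Because $E[(1-\pi)(M_0-\theta)]=0$, the two subtracted terms are equal. For every $\lambda\in[0,1]$, they also equal $E[(1-\pi)(\lambda\theta+(1-\lambda)M_0-M_1)]$. Therefore
$$R(\pi)=L(\pi)+\Psi(M_0)-\Psi(\theta),\tag{4}$$
$$L(\pi)\ge\Psi(\theta)-\Psi\big(\lambda\theta+(1-\lambda)M_0\big).\tag{5}$$
The high group contributes zero to each value of $\Psi$ in (4) and (5).

Suppose $\theta\ge1/2$, and take $\lambda=0$ in (5). The low group contributes $\gamma\theta\ge g$, and the middle group contributes a nonnegative amount. This contradicts $L(\pi)\le\kappa g$.

Hence $\theta=1/2-t$ with $t\in(0,1/2]$. Taking $\lambda=\rho$ in (5) gives
$$\kappa g\ \ge\ (1-\rho)g(1-2t)-\int_{\rho t}^tN(y)\,dy\ \ge\ g\,(1-\rho+\rho\ln\rho-2t),$$
so $t\ge t_0$. Finally, (4) and $L(\pi)\ge0$ give $R(\pi)\ge\int_0^tN-\gamma\theta$, which implies (3). ∎

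## C Proofs from Section 5 on Regression Baselines

**Proof of Theorem 5(a).** We use the potential
$$\Phi(f)=E\big(M_0-\max\{M_1,f(X)\}\big)^2,$$
a squared-loss relative of the censored regression objective of Powell (1984).

*A minimizer exists.* Since $M_1\ge0$, we have $\Phi(f)=\Phi(f_+)$. Splitting $\mathcal F$ by sign pattern shows that $\{f_+:f\in\mathcal F\}$ is a finite union of linear images of polyhedral cones, so it is closed. On this set, $\Phi$ is continuous and tends to infinity with the norm. Let $f\in\mathcal F$ be a minimizer.

*The minimizer gives an equilibrium.* By dominated convergence, $\Phi$ has a one-sided derivative in each direction $h\in\mathcal F$. Minimality gives
$$E\Big[(f-M_0)\big(h\,\mathbf 1\{M_1<f\}+h_+\mathbf 1\{M_1=f\}\big)\Big]\ge0.\tag{6}$$
For a vector $s$ with one entry $s_x\in[0,1]$ per stratum, define a best response $\pi^s$ to $f$ by
$$1-\pi^s=\mathbf 1\{M_1<f\}+s_X\mathbf 1\{M_1=f\}.$$
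The linear functionals $h\mapsto E[(1-\pi^s)(f-M_0)h]$ on $\mathcal F$ form a compact convex set. If this set omitted zero, strict separation would give an $h$ on which all of them are negative. The choice $s_x=\mathbf 1\{h(x)>0\}$ would then contradict (6).

So some best response $\pi$ satisfies
$$E[(1-\pi)(f-M_0)h]=0\quad\text{for all }h\in\mathcal F.\tag{7}$$
These are the least-squares normal equations, and $(f,\pi)$ is an equilibrium.

*Its regret is small.* Write $K=\max\{M_1,f\}$. By Lemma 2 and (7) with $h=1$, we have $R(\pi)\le E(M_0-K)_+$. Since $(K-M_0)_+\ge\tau_+$,
$$R(\pi)^2\le E(M_0-K)_+^2\le\Phi(f)-E\tau_+^2 .$$
For any $f_0\in\mathcal F$, we have the pointwise inequality
$$\big(M_0-\max\{M_1,f_0\}\big)^2\le(M_0-f_0)^2+\tau_+^2 .$$
Indeed, the left side equals $(M_0-f_0)^2$ if $M_1\le f_0$, is at most that if $f_0<M_1<M_0$, and equals $\tau_+^2$ otherwise. Combining this with $\Phi(f)\le\Phi(f_0)$ gives $R(\pi)^2\le E(M_0-f_0)^2$.

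If $\mu_0\in\mathcal F$, the minimum of the right side is $\sigma^2$. In each stratum,
$$E(M_0-b)^2\le(1-b)E(M_0-b)_++bE(b-M_0)_+=\tfrac12E|M_0-b|,$$
so $\sigma^2\le\gamma_{\mathrm{marg}}/2$. ∎

**Proof of Theorem 5(b).** Let $r=\sqrt\gamma$ and $X\in\{-r,r,1\}$. Each stratum contains two hidden types.

| Stratum | Mass of each type | $(M_0,M_1)$ for the two types |
|---|---|---|
| $x=\pm r$ | $(1-2\gamma)/4$ | $(\frac12,0)$ and $(\frac12,\frac12-\frac r6)$ |
| $x=1$ | $\gamma$ | $(0,0)$ and $(1,1)$ |

Here $\mu_0\equiv1/2$ and $\gamma_{\mathrm{marg}}=\gamma$. Let $(f,\pi)$ be an equilibrium with $f$ affine, and put $e_\pm=f(\pm r)-1/2$.

If $e_+<-r/6$ or $e_-<-r/6$, the second type in that stratum is treated. Regret is then at least $\frac{1-2\gamma}4\cdot\frac r6\ge\frac r{48}$, as required. It remains to rule out the case where both $e_\pm\ge-r/6$.

In that case the first type is untreated in both strata. Their control masses $p_\pm$ therefore lie in $[(1-2\gamma)/4,(1-2\gamma)/2]$. In the stratum $x=1$, every best response satisfies
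$$J:=E\big[(1-\pi)(f-M_0)\mathbf 1\{X=1\}\big]=\gamma\big[f(1)_++(f(1)-1)_+\big]\ge0.$$
Equation (7) with $h(x)=x+r$ and with $h(x)=x-r$ gives
$$e_+=-\frac{(1+r)J}{2rp_+},\qquad e_-=\frac{(1-r)J}{2rp_-}.$$
Thus $-r/6\le e_+\le0$ and $0\le e_-\le2|e_+|\le r/3$. Since $f$ is affine,
$$f(1)-\frac12=e_++\frac{1-r}{2r}(e_+-e_-)\ge-\frac r6-\frac{1-r}4\ge-\frac14.$$
So $J\ge\gamma/4$. As $p_+\le1/2$, this forces $|e_+|\ge J/r\ge r/4$, contradicting $|e_+|\le r/6$. ∎

## D Additional Discussion of Modeling Assumptions

**Whose controls are used.** In Theorem 5 of Wang et al. (2023), the agent accounts for its own effect on the baseline. Our agents take the registry as given, so our results concern a different strategic setting and do not change the constant in that theorem. Excluding a hospital's own untreated outcomes from its score is necessary for any lower bound over all metrics. If those outcomes can be attributed to the hospital, rewarding the sum of all its patients' outcomes has zero regret.

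**What the principal observes.** The principal sees the exact current law of $(X,T,Y)$, so the lower bounds do not arise from sampling error. They do rely on the absence of other information about $\mu_0$, such as a randomized holdout or a recorded instrument.

**Equilibrium selection.** We study symmetric equilibria with unconstrained treatment rules. Theorems 2 and 5(a) assert that a good equilibrium exists, and that equilibrium may treat everyone in some strata. We do not claim that repeated refitting converges to it. The lower bounds in Theorems 1, 4(b) and 5(b) hold however the equilibrium is selected.
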